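\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newtheorem*{remark}{Remark}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\title{When Does Coupling Alone Imply\\ Stochastic Equicontinuity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

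\begin{document}
\maketitle

\begin{abstract}
\citet{hagemann} derives stochastic equicontinuity for nonlinear time series from a coupling bound for the functions in a class, a coupling bound for their brackets, and an entropy condition. I characterize the classes of indicator functions for which the first hypothesis is enough. For every other class, the uniform law of large numbers can be arbitrarily slow, however fast the coupling. For the regression indicators $1\{U<V^\top\lambda\}$ with $\lambda$ in a compact convex set, coupling alone suffices if and only if that set is a polytope.
\end{abstract}

\section{Introduction}

Equicontinuity theorems for time series usually restrict the dependence of more functions than those that index the empirical process. Mixing conditions, as in \citet{ap} and \citet{ss}, restrict all bounded functions of the data. \citet{ddt} require moment bounds on a space of functions rich enough to contain brackets. \citet{pr} allow nonsmooth functions if their one-step conditional moments are H\"older continuous. \citet{hagemann} separates the two demands. Part (i) of his Assumption 1 says that each function in the class forgets old innovations geometrically fast, and part (ii) says the same of the functions that bound the brackets. This raises a question that, to my knowledge, has not been studied: for which classes is part (i) sufficient by itself?

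I answer it for classes of sets. The data are generated by
\begin{equation}\label{eq:model}
\xi_i=\xi(\varepsilon_i,\varepsilon_{i-1},\dots),
\end{equation}
with iid innovations $\varepsilon_i$ and a measurable map $\xi$ into a state space $\cX$. There are only two kinds of classes. For one kind, part (i) gives stochastic equicontinuity in all moments, with no condition on the marginal distribution. For the other, it gives no rate of uniform convergence at all. A combinatorial index decides between them. The dividing line runs through the Vapnik--Chervonenkis (VC) classes, so it cannot be seen with independent data.

The index measures how well a class is approximated by partitions built from its own members. \citet{an} show that every VC class is approximated by \emph{some} finite partition, and they observe that finitely many members of the class need not generate one. The definition was also suggested by cuttings in computational geometry \citep{clarkson} and by the regularity lemma for distal structures \citep{cs}. For half-lines it is classical that the class supplies its own brackets. The main new point here is that a property of this kind is necessary.

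Throughout, $P$ is the law of $\xi_0$ and $\Vert X\Vert_p=(\ev|X|^p)^{1/p}$. Classes are of the form $\cC=\{C_\lambda:\lambda\in\Lambda\}$, where $\cX$ and $\Lambda$ are nonempty Borel subsets of Polish spaces and $1\{x\in C_\lambda\}$ is jointly measurable. On a complete probability space the suprema below are then measurable. I write $\cB_r(\cC)$ for the Boolean combinations of at most $r$ members of $\cC$.

\section{Stochastic Equicontinuity from Coupling Alone}

Put $\nu_nf=n^{-1/2}\sum_{i=1}^n(f(\xi_i)-\ev f(\xi_0))$ and $\rho(f)=\Vert f(\xi_0)\Vert_2$, and define
\[
W_n(\delta)=\sup_{C,D\in\cC:\,\rho(1_C-1_D)<\delta}|\nu_n(1_C-1_D)|,\qquad
\Delta_n=\sup_{C\in\cC}\Bigl|\frac1n\sum_{i=1}^n1_C(\xi_i)-P(C)\Bigr|.
\]
\emph{Stochastic equicontinuity} on $\cC$ means that $\lim_{\delta\downarrow0}\limsup_n\prob(W_n(\delta)>\eta)=0$ for all $\eta>0$. Three examples will accompany the results.

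\begin{example}[Regression indicators]\label{ex:reg}
Quantile regression and residual-based tests lead to the class $\cH_\Lambda$ of sets $\{(u,v)\in\R\times\R^l:u<v^\top\lambda\}$, $\lambda\in\Lambda\subseteq\R^l$. This is the class in Proposition 1 of \citet{hagemann}. For iid data it is Donsker whatever the shape of $\Lambda$.
\end{example}

\begin{example}[Window counts]\label{ex:win}
The mode estimator of \citet{chernoff} maximizes the number of observations in $[t-1,t+1]$ over $t\in\Theta\subseteq\R$. These windows form a VC class for every $\Theta$.
\end{example}

\begin{example}[Quantilograms]\label{ex:quant}
For a scalar series $X_i$ and a fixed lag $h$, Example 1 of \citet{hagemann} takes $\xi_i=(X_{i-h},X_i)$ and $f_t(x_1,x_2)=(\alpha-1\{x_1<t\})(\alpha-1\{x_2<t\})$. These functions are built from indicators but are not indicators themselves.
\end{example}

Dependence is measured by the coupling of \citet{wu}. With an independent copy $(\varepsilon_i^*)$ of the innovations, let $\xi_n'=\xi(\varepsilon_n,\dots,\varepsilon_1,\varepsilon_0^*,\varepsilon_{-1}^*,\dots)$. A set \emph{separates} two points if it contains exactly one of them. Define
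\[
\tau(n)=\sup_{C\in\cC}\prob(C\text{ separates }\xi_n\text{ and }\xi_n'),\qquad n\ge1.
\]

\begin{assumption}\label{as}
$\tau(n)=O(n^{-a})$ for every $a>0$.
\end{assumption}

\begin{remark}
For indicators, Hagemann's Assumption 1(i) states that $\tau(n)$ decays geometrically, so it implies Assumption \ref{as}. The supremum stands outside the probability. It may well happen that $\xi_n$ and $\xi_n'$ are always separated by some member of $\cC$.
\end{remark}

Sets $D_1,\dots,D_k$ partition a finite set $A\subseteq\cX$ into \emph{cells}, two points lying in the same cell when no $D_j$ separates them. A set $C$ \emph{splits} a cell if it separates two of its points. Let $\partial C$ be the union of the cells split by $C$. Adding further sets $D_j$ can only shrink $\partial C$.

\begin{definition}
The index $\kappa(\cC)$ is the least $k\geq1$ such that, for every finite $A\subseteq\cX$ and every probability $\mu$ on $A$, there are $D_1,\dots,D_k\in\cC$ with $\mu(\partial C)\le1/2$ for all $C\in\cC$. If there is no such $k$, then $\kappa(\cC)=\infty$. The class is \emph{self-bracketing} if $\kappa(\cC)<\infty$.
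\end{definition}

The following dichotomy is the main result. All proofs are in the Appendix.

\begin{theorem}\label{t:main}
\textup{(i)} Suppose $\kappa(\cC)=k<\infty$, $Q\ge40\cdot2^k$, and $\tau(n)\le Mn^{-Q}$ for all $n$. There is a constant $c$, depending only on $k$, $Q$ and $M$, such that
\begin{equation}\label{eq:main}
\Vert W_n(\delta)\Vert_Q\le c\,(\delta^2+1/n)^{1/13}\qquad\text{for all $n\ge1$ and $\delta>0$.}
\end{equation}

\textup{(ii)} Suppose $\kappa(\cC)=\infty$. Let $\bar\tau(n)$ and $r_n$ be any positive sequences with $r_n\to0$. There is a process \eqref{eq:model} with countably many values and $\tau(n)\le\bar\tau(n)$ for all $n$, such that stochastic equicontinuity on $\cC$ fails and $\limsup_n\prob(\Delta_n\ge r_n)=1$.

In particular, Assumption \ref{as} implies stochastic equicontinuity on $\cC$ for every process \eqref{eq:model} if and only if $\cC$ is self-bracketing. The same is true of geometric decay of $\tau$.
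\end{theorem}

\begin{remarks}
(i) For a self-bracketing class, Assumption \ref{as} gives \eqref{eq:main} for every $Q$. The class is VC by Lemma \ref{l:brackets} and hence totally bounded under $\rho$. The finite-dimensional distributions converge by Theorem 21.1 of \citet{billingsley}. Thus $\nu_n$ converges weakly to a tight Gaussian process.

(ii) Rates improve themselves. If some $r_n\to0$ satisfies $\Delta_n=O_p(r_n)$ for all processes with geometrically decaying $\tau$, then part (ii), applied to $\sqrt{r_n}$, forces $\kappa(\cC)<\infty$. The rate is then $n^{-1/2}$.

(iii) The counterexample has a hidden regime that changes rarely. Each regime pushes a fixed fraction of the observations across the boundary of some member of $\cC$. The pushes are arranged so that any set named in advance almost never registers one. Lemma \ref{l:minimax} shows that this can be done in every VC class with $\kappa=\infty$.

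(iv) The sufficiency part extends to functions $f$ with values in $[0,1]$. Append independent uniform variables $\omega_i$ to the innovations and let $G_f=\{(x,\omega):\omega<f(x)\}$. Suppose all $G_f$ lie in one self-bracketing class for which $(\xi_i,\omega_i)$ satisfies Assumption \ref{as}. The conditional mean of $\nu_n1_{G_f}$ given $(\xi_i)$ is $\nu_nf$, and $G_f\triangle G_g$ has probability at most $\rho(f-g)$. By Jensen's inequality, $\sup_{\rho(f-g)<\delta}|\nu_n(f-g)|$ has $L^Q$ norm at most $c(\delta+1/n)^{1/13}$. I do not claim a converse for general functions.
\end{remarks}

I have not optimized the exponents in Theorem \ref{t:main}(i). The required decay exponent must, however, depend on the class: Assumption \ref{as} cannot be replaced by any single polynomial rate.

\begin{theorem}\label{t:poly}
For every $a>0$ there are a self-bracketing class and a process \eqref{eq:model} with $\tau(n)\le n^{-a}$ for which stochastic equicontinuity fails.
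\end{theorem}

The next proposition decides the property in common cases. Its last part uses the \emph{star number} of \citet{hy}. This is the supremum of all $s$ for which there are distinct points $x_1,\dots,x_s$ and sets $C_0,\dots,C_s\in\cC$ with $(C_i\triangle C_0)\cap\{x_1,\dots,x_s\}=\{x_i\}$ for $1\le i\le s$.

\begin{proposition}\label{p}
\textup{(i)} Finite classes are self-bracketing. The property is preserved by pooling finitely many classes and by taking preimages under a map. If $\cC$ has it and $\cC\subseteq\cD\subseteq\cB_r(\cC)$, then so does $\cD$.

\textup{(ii)} If $\Lambda$ is defined by finitely many weak or strict linear inequalities, then $\cH_\Lambda$ is self-bracketing. This includes $\Lambda=\R^l$. If $\Lambda$ is compact and convex but not a polytope, then $\cH_\Lambda$ is not self-bracketing.

\textup{(iii)} If $\cC$ has finite star number, then all its subclasses are self-bracketing. Otherwise some countable subclass is not.
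\end{proposition}

The negative assertions rest on one observation. Call $C\cap A$ the \emph{trace} of $C$ on $A$, and call the traces $\emptyset$ and $A$ trivial. If $|A|\ge3$ and the nontrivial traces of $\cC$ on $A$ are exactly the singletons, or exactly their complements, then
\begin{equation}\label{eq:single}
\kappa(\cC)\ge|A|/2.
\end{equation}
Indeed, fewer than $|A|/2$ sets leave a cell with more than half of the uniform mass, and some member of $\cC$ splits that cell.

\begin{example}[Regression indicators, continued]
Coupling alone suffices when $\Lambda$ is a box, a simplex, an $\ell^1$ ball or all of $\R^l$. The law of $(U_i,V_i)$ may have atoms and need not have moments. For a Euclidean ball in dimension $l\ge2$ it does not suffice, at any rate of decay.

An entropy condition does not repair this. Choose infinitely many disjoint nonempty caps $\{\lambda\in\Lambda:v_j^\top\lambda>u_j\}$ of the ball, with unit vectors $v_j$. On the bounded state space $\{(u_j,v_j):j\ge1\}$, the nontrivial members of the class are the singletons, so Theorem \ref{t:main}(ii) applies there. For every law on this space the $L^2$ bracketing numbers are $O(\delta^{-2})$. To see this, give each atom heavier than $\delta^2/2$ its own bracket, and collect the others in at most $2\delta^{-2}+1$ groups of mass at most $\delta^2$. The resulting process meets all hypotheses of Hagemann's Theorem 1 other than Assumption 1(ii), and violates its conclusion.
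\end{example}

\begin{example}[Window counts, continued]
The windows are self-bracketing exactly when $\Theta$ is bounded. If $\Theta$ is unbounded, apply \eqref{eq:single} to points of $\Theta$ more than two units apart. If $t$ ranges over an interval of length one, then $1\{|x-t|\le1\}$ is monotone in $t$ for each $x$, so the star number is at most two. A bounded $\Theta$ is covered by finitely many such intervals, and Proposition \ref{p}(i) and (iii) apply.
\end{example}

\begin{example}[Quantilograms, continued]
Suppose that $X_i$ satisfies Assumption \ref{as} for the half-lines, which have star number two. The subgraph of $(f_t+1)/2$ is a Boolean combination of $\{x_1<t\}$, $\{x_2<t\}$ and three fixed sets of the form $\{\omega<\text{const}\}$. Passing from a class to its $\cB_5$ multiplies $\tau$ by at most five. Proposition \ref{p}(i) and Remark (iv) therefore give stochastic equicontinuity in all moments over $t\in\R$, with no further condition on the law of $X_i$.
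\end{example}

\appendix
\section*{Appendix}
\section{Proofs}

I use the following standard facts \citep{assouad,hw,dudley}.
\begin{enumerate}
\item[(F1)] Preimages of a VC class, and Boolean combinations of a bounded number of sets from VC classes, form VC classes. If $\cC$ is VC, so is the dual class of the sets $\{D\in\cC:x\in D\}$, $x\in\cX$.
\item[(F2)] For a VC class and $\epsilon>0$ there is an $m$, depending only on $\epsilon$ and the VC dimension, with two properties for every finitely supported probability $\mu$. Some set of at most $m$ points meets every member of $\mu$-measure above $\epsilon$. Also, at most $m$ balls of radius $\epsilon$ in the distance $\mu(C\triangle D)$, centered in the class, cover the class.
\item[(F3)] A VC class satisfying the measurability convention of the Introduction obeys the uniform strong law of large numbers for iid samples.
\end{enumerate}

For the counterexamples, an \emph{$(h,\eta)$-perturbation} consists of a finite set $A\subseteq\cX$, a probability $\mu$ on $A$, and a random map $\Phi\colon A\to A$ with the following two properties. Every possible value $\phi$ of $\Phi$ satisfies
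\begin{equation}\label{eq:large}
\max_{C\in\cC}|\mu(\phi^{-1}C)-\mu(C)|\ge h,
\end{equation}
and, if $X\sim\mu$ is independent of $\Phi$, then
\begin{equation}\label{eq:hidden}
\prob(D\text{ separates }X\text{ and }\Phi(X))\le\eta\qquad\text{for all }D\in\cC.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) The letter $c$ denotes constants depending only on $k,Q,M$. Put $K=3^{2^k}$, so that $K^{2/Q}\le3^{1/20}\le2^{1/12}$. Fix $n$ and $\delta$. Since $\rho(1_C-1_D)\le1$, assume $\delta\le2$. Let $T=\lceil\log_2n\rceil$ and let $s$ be the least nonnegative integer with $2^{-s}\le\delta^2+1/n$. Then
\[
s\le T,\qquad 2^{-T}\le1/n\le2\cdot2^{-T},\qquad\delta^2\le5\cdot2^{-s}.
\]

The index refers only to finite sets, so I first discretize the joint law of the sample. Take $N$ independent copies of $(\xi_1,\dots,\xi_n)$. Let $Z_j(B)$ and $W^{(j)}$ be the values of $\nu_n1_B$ and $W_n(\delta)$ in copy $j$. Let $\mu$ be the empirical measure of all $nN$ observations and $A$ its support. For a vector $z$ indexed by the copies, put $|z|_Q=(N^{-1}\sum_j|z_j|^Q)^{1/Q}$.

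Let $\cB=\cB_{2kT+1}(\cC)$. By Lemma \ref{l:brackets} below and (F1), the sets
\[
\{x\in\cX^n:\text{exactly $\ell$ coordinates of $x$ lie in }B\},\qquad B\in\cB,\ 0\le\ell\le n,
\]
form a VC class. Both $\mu(B)$ and $|Z(B)|_Q^Q$ are linear combinations of the frequencies of these sets among the copies, with coefficients bounded uniformly in $B$. Apply (F3), and the ordinary strong law to the bounded variables $(W^{(j)})^Q$, as $N\to\infty$. We can then fix $N$ and a realization for which $\Vert W_n(\delta)\Vert_Q\le|W^{(\cdot)}|_Q+1/n$ and
\begin{equation}\label{eq:disc}
|\mu(B)-P(B)|\le1/n,\qquad |Z(B)|_Q\le\Vert\nu_n1_B\Vert_Q+1/n\qquad(B\in\cB).
\end{equation}

What remains is a chaining argument of the type in \citet{ap}. Take the sets $\lo C_t\subseteq\up C_t$ of Lemma \ref{l:brackets} for $(A,\mu)$. By \eqref{eq:disc},
\begin{equation}\label{eq:sizes}
P(\up C_t\setminus\lo C_t)\le3\cdot2^{-t},\qquad P(C\triangle\lo C_t)\le3\cdot2^{-t}\qquad(t\le T).
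\end{equation}
Suppose $t\le T$ and $\cB'\subseteq\cB_{2kt+1}(\cC)$ has at most $K^{2t}$ members, each of $P$-measure at most $11\cdot2^{-t}$. Lemma \ref{l:moment} and \eqref{eq:disc} give
\begin{equation}\label{eq:max}
\Bigl|\max_{B\in\cB'}|Z(B)|\Bigr|_Q\le K^{2t/Q}\,c(t+1)2^{-t/6}\le c(t+1)2^{-t/12}.
\end{equation}
By \eqref{eq:sizes}, this applies to three kinds of families: the sets $\lo C_t\setminus\lo C_{t-1}$ at each level $1\le t\le T$; the sets $\up C_T\setminus\lo C_T$ at level $T$; and the sets $\lo C_s\setminus\lo D_s$ with $P(C\triangle D)<\delta^2$ at level $s$.

On $A$ we have $0\le1_C-1_{\lo C_T}\le1_{\up C_T\setminus\lo C_T}$. Hence, in every copy,
\begin{align*}
|Z_j(C)-Z_j(\lo C_T)|&\le|Z_j(\up C_T\setminus\lo C_T)|+\sqrt n\,\bigl(P(\up C_T\setminus\lo C_T)+P(C\triangle\lo C_T)\bigr)\\
&\le|Z_j(\up C_T\setminus\lo C_T)|+6/\sqrt n.
\end{align*}
Moreover,
\begin{align*}
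Z_j(\lo C_T)-Z_j(\lo C_s)&=\sum_{s<t\le T}Z_j(\lo C_t\setminus\lo C_{t-1}),\\
Z_j(\lo C_s)-Z_j(\lo D_s)&=Z_j(\lo C_s\setminus\lo D_s)-Z_j(\lo D_s\setminus\lo C_s).
\end{align*}
Together with \eqref{eq:max}, these relations yield
\[
\Vert W_n(\delta)\Vert_Q\le c\sum_{t\ge s}(t+1)2^{-t/12}+13/\sqrt n\le c\,(\delta^2+1/n)^{1/13}.
\]

(ii) Decreasing $\bar\tau$ and increasing $r_n$, assume that $\bar\tau$ is nonincreasing, $\bar\tau(n)\le n^{-2}$, and $r_n\ge n^{-2/5}$. If $\cC$ is VC, Lemma \ref{l:minimax} provides a $(1/4,\eta)$-perturbation for every $\eta>0$. Whether or not $\cC$ is VC, Lemma \ref{l:glue} therefore applies with $h_n=1/4$, $n\ge64$.
\end{proof}

\begin{lemma}\label{l:brackets}
Let $\kappa(\cC)=k<\infty$ and $K=3^{2^k}$. Then $\cC$ has VC dimension at most $2^{k+1}$. For every finite $A$ and probability $\mu$ on $A$, one can attach to each $C\in\cC$ sets
$\emptyset=\lo C_0\subseteq\lo C_1\subseteq\dots\subseteq\up C_1\subseteq\up C_0=\cX$
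such that
\[
\lo C_t\cap A\subseteq C\cap A\subseteq\up C_t,\qquad\mu(\up C_t\setminus\lo C_t)\le2^{-t}.
\]
There are at most $K^t$ distinct pairs $(\lo C_t,\up C_t)$, and each pair is generated by at most $kt$ members of $\cC$. In particular, some $ktK^t$ members of $\cC$ give $\mu(\partial C)\le2^{-t}$ for all $C\in\cC$.
\end{lemma}

\begin{proof}
Put the uniform measure on a shattered set of $m$ points. Any $k$ sets produce at most $2^k$ one-point cells, and some member of $\cC$ splits all the other cells. Thus $m-2^k\le m/2$.

Construct the pairs by induction. Given a pair at level $t$, let $G$ be the difference of its two sets. If $\mu(G)=0$, keep the pair. Otherwise apply the definition of $\kappa$, once for this pair, to $A\cap G$ and $\mu(\cdot\mid G)$. The resulting $k$ sets cut $G$ into at most $2^k$ pieces. For each $C$ attached to the pair, remove from the upper set the pieces whose trace on $A$ misses $C$. Add to the lower set the pieces whose trace is nonempty and contained in $C$. The remaining pieces have split traces, so their mass is at most $\mu(G)/2$. There are at most $K$ outcomes.

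For the last assertion, use all members of $\cC$ that generate the pairs at level $t$. Then $\partial C\subseteq\up C_t\setminus\lo C_t$.
\end{proof}

\begin{lemma}\label{l:moment}
Let $Q\ge2$ and $\tau(n)\le Mn^{-Q}$ for all $n$. For $r\geq1$ and $B\in\cB_r(\cC)$,
\[
\Vert\nu_n1_B\Vert_Q\le c\,r\,(P(B)+1/n)^{1/6},
\]
where $c$ depends only on $Q$ and $M$.
\end{lemma}

\begin{proof}
Let $p=P(B)$, $Y_i=1_B(\xi_i)$ and $Y_{i,m}=\ev(Y_i\mid\varepsilon_i,\dots,\varepsilon_{i-m+1})$. The variable $Y_{m,m}$ is also the conditional mean of $1_B(\xi_m')$ given all the $\varepsilon_i$. If $B$ separates two points, so does one of its $r$ constituents. Jensen's inequality therefore gives
\[
\Vert Y_0-Y_{0,m}\Vert_Q\le(r\tau(m))^{1/Q}\le cr/m.
\]

A stationary sequence $R_i$ that depends on $\ell$ consecutive innovations is iid along each residue class modulo $\ell$. Rosenthal's inequality within the classes and Cauchy--Schwarz over their sizes give $\Vert n^{-1/2}\sum_{i\le n}(R_i-\ev R_0)\Vert_Q\le c\sqrt\ell\,\Vert R_0\Vert_Q$. Apply this to $R_i=Y_{i,2^{j+1}m}-Y_{i,2^jm}$ and sum over $j\ge0$. The total contribution of $Y_i-Y_{i,m}$ is at most $crm^{-1/2}$.

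The variables $Y_{i,m}$ lie in $[0,1]$ and have mean $p$. By Rosenthal's inequality, their centered sum over a residue class modulo $m$ of size $n'$ has norm at most $c(\sqrt{n'p}+1)$. Hence
\[
\Vert\nu_n1_B\Vert_Q\le c\bigl(\sqrt{mp}+m/\sqrt n+rm^{-1/2}\bigr).
\]
Take $m=\lceil(p+1/n)^{-1/3}\rceil$.
\end{proof}

The next lemma is the core of the necessity proof. Its use of duality between sets and pairs of points is akin to the construction of spanning trees with few crossings by \citet{cw}.

\begin{lemma}\label{l:minimax}
If $\cC$ is VC and $\kappa(\cC)=\infty$, then a $(1/4,\eta)$-perturbation exists for every $\eta>0$.
\end{lemma}

\begin{proof}
By (F1), the sets $\{D\in\cC:D\text{ separates $x$ and $x'$}\}$, indexed by $(x,x')\in\cX^2$, form a VC class on $\cC$. By (F2) there is a $k$ with the following property. For every finitely supported probability $\sigma$ on $\cC$ there are $D_1,\dots,D_k\in\cC$ such that
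\begin{equation}\label{eq:net}
\sigma\{D:D\text{ separates $x$ and $x'$}\}\le\eta\quad\text{whenever no $D_j$ separates $x$ and $x'$.}
\end{equation}
Since $\kappa(\cC)>k$, there are $A$ and $\mu$ such that, for every choice of $k$ members of $\cC$, some $C\in\cC$ has $\mu(\partial C)>1/2$.

Let $\cD\subseteq\cC$ be a finite subclass realizing all traces on $A$. Let $\mathcal M$ be the finite set of maps $\phi\colon A\to A$ that satisfy \eqref{eq:large} with $h=1/4$. Define
\[
L(\phi,D)=\mu\{x:D\text{ separates $x$ and $\phi(x)$}\}.
\]
Given $\sigma$ on $\cD$, choose $D_1,\dots,D_k$ as in \eqref{eq:net} and then $C$ with $\mu(\partial C)>1/2$. One of $\partial C\cap C$ and $\partial C\setminus C$ has mass above $1/4$. Let $\phi$ send each point of that part to a point of the same cell on the other side of $C$, and let it fix all other points. All moves cross $C$ in the same direction, so $\phi\in\mathcal M$. No move leaves a cell, so $\sum_D\sigma(D)L(\phi,D)\le\eta$.

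Thus $\max_\sigma\min_{\phi\in\mathcal M}\sum_D\sigma(D)L(\phi,D)\le\eta$. The minimax theorem for finite games gives a random element $\Phi$ of $\mathcal M$ with $\ev L(\Phi,D)\le\eta$ for every $D\in\cD$. This is \eqref{eq:hidden}.
\end{proof}

\begin{lemma}\label{l:glue}
Let $\bar\tau$ be positive and nonincreasing with $\bar\tau(n)\le n^{-2}$. Along an infinite set $\mathcal N$ of positive integers, let $n^{-1/3}\le h_n\le1$ and $n^{-2/5}\le r_n=o(h_n)$. Suppose either that $\cC$ is not VC, or that for each $n\in\mathcal N$ there is an $(h_n,\eta_n)$-perturbation with $2\eta_n\le\min\{h_n,\bar\tau(n^2)\}$. Then the conclusion of Theorem \ref{t:main}\textup{(ii)} holds.
\end{lemma}

\begin{proof}
\emph{One sample size.} For $n\in\mathcal N$ I construct a process $\zeta=\zeta^{[n]}$ of the form \eqref{eq:model} with finitely many values, finite memory, and coupling coefficients at most $\bar\tau$. It has the following property. For each fixed $w\in(0,1)$, if $I_i$ are iid Bernoulli$(w)$ and independent of $\zeta$, then
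\begin{equation}\label{eq:block}
\prob\Bigl(\sup_{C\in\cC}\Bigl|\frac1n\sum_{i=1}^nI_i1_C(\zeta_i)-w\,\prob(\zeta_0\in C)\Bigr|\ge\frac{wh_n}4\Bigr)\to1\qquad(n\to\infty,\ n\in\mathcal N).
\end{equation}

If $\cC$ is not VC, let $\zeta_i$ be iid uniform on a shattered set of $2n$ points. The member of $\cC$ that picks out the unobserved points gives a deviation of at least $w/2$.

Otherwise take the $(h_n,\eta_n)$-perturbation. Let $X_i\sim\mu$, $\Phi_i\sim\Phi$ and uniform $\omega_i$, $i\in\mathbb Z$, be mutually independent. Let $\pi(i)$ be the index in $\{i-n^2+1,\dots,i\}$ at which $\omega$ is smallest, and put
\[
\zeta_i=\Phi_{\pi(i)}(X_i).
\]
For $m\ge1$, both $\zeta_m$ and $\zeta_m'$ arise by applying to the same point $X_m$ a map that is independent of $X_m$ and distributed as $\Phi$. By \eqref{eq:hidden}, a given $D\in\cC$ separates them with probability at most $2\eta_n\le\bar\tau(n^2)$. For $m\ge n^2$ they coincide. So the coupling coefficients are at most $\bar\tau$. Also by \eqref{eq:hidden}, $|\prob(\zeta_0\in C)-\mu(C)|\le h_n/2$ for all $C\in\cC$.

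The event $\pi(1)=\dots=\pi(n)$ has probability at least $(n^2-n+1)/(n^2+n-1)\to1$. Condition on all $(\Phi_i,\omega_i)$ in this event, and choose $C$ by \eqref{eq:large} for $\phi=\Phi_{\pi(1)}$. The variables $I_i1_C(\zeta_i)$, $1\le i\le n$, are then iid with mean $w\mu(\phi^{-1}C)$, which differs from $w\,\prob(\zeta_0\in C)$ by at least $wh_n/2$. Since $nh_n^2\to\infty$, Chebyshev's inequality proves \eqref{eq:block}.

\emph{One process.} Let $\zeta^0$ be constant, and let $\zeta^j$, $j\ge1$, be independent processes constructed as $\zeta^{[n_j]}$. Let $J_i$ be iid and independent of them, with $\prob(J_i=j)=w_j$. The numbers $n_j$ and $w_j$ are chosen below. The process $\xi_i=\zeta_i^{J_i}$ has the form \eqref{eq:model} and countably many values. The coupling does not change $J_m$ for $m\ge1$, so $\tau\le\bar\tau$. Put
\[
G_{j,n}=\sup_{C\in\cC}\Bigl|\frac1n\sum_{i=1}^n1\{J_i=j\}1_C(\zeta_i^j)-w_j\,\prob(\zeta_0^j\in C)\Bigr|.
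\]
Then $\Delta_n\ge G_{j,n}-\sum_{l\ne j}G_{l,n}$ and $\ev G_{l,n}\le2w_l$. Bounding $G_{l,n}$ by the sum of the deviations at the finitely many values of $\zeta^l$, and using finite memory, also gives $\sum_{l<j}\ev G_{l,n}\le c_jn^{-1/2}$. Here $c_j$ depends only on $\zeta^0,\dots,\zeta^{j-1}$ and not on the weights.

Start with $w_1=1/2$. Given $w_j$ and the earlier processes, choose $n_j\in\mathcal N$, larger than its predecessors, such that the probability in \eqref{eq:block} with $w=w_j$ is at least $1-1/j$ and
\[
w_jh_{n_j}/8\ge\max\bigl\{r_{n_j},\ j(c_j+4)n_j^{-1/2}\bigr\}.
\]
Set $w_{j+1}=\min\{w_j/2,1/n_j\}$, and finally $w_0=1-\sum_{j\ge1}w_j\ge0$. Then $\sum_{l\ne j}\ev G_{l,n_j}\le(c_j+4)n_j^{-1/2}$. Markov's inequality gives $\prob(\Delta_{n_j}\ge r_{n_j})\ge1-2/j$.

It follows that $\sup_C|\nu_n1_C|=\sqrt n\,\Delta_n$ is not bounded in probability. Each single $\nu_n1_C$ is bounded in probability by Lemma \ref{l:moment} with $Q=2$. Since $P$ is discrete, $\cC$ is totally bounded under $\rho$. Stochastic equicontinuity would therefore make the supremum bounded in probability, so it fails.
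\end{proof}

\begin{proof}[Proof of Theorem \ref{t:poly}]
Assume $a\ge2$. Fix an integer $b>12a+3$ and put $d=2b$ and $s=d(b+1)+1$.

\emph{An incidence structure.} This step follows the random constructions of \citet{bk} and \citet{st}. Keep each point of $\{1,\dots,q\}^d$ independently with probability $q^{-b-1}$. An affine subspace of dimension at most $b$ contains at most $q^b$ grid points, so it contains $s$ retained points with probability at most $q^{-s}$. At most $q^{d(b+1)}$ such subspaces are spanned by grid points. Hence for all large $q$ there is a subset $S_q$ of the grid with $|S_q|\ge q^{b-1}/2$ and fewer than $s$ points in every affine subspace of dimension at most $b$.

Put $h=1/(2dq^2)$. Inner products on $S_q$ take at most $dq^2$ values, so some value $z$ is taken by at least $2h|S_q|^2$ ordered pairs. Consequently, for at least $h|S_q|$ points $y\in S_q$, the set $\{x\in S_q:x^\top y=z\}$ has at least $h|S_q|$ elements. Call these sets rich, counting them once for each $y$. No $s$ rich sets have $s$ points in common. Otherwise the affine hulls of the $x$'s and of the $y$'s would have orthogonal directions, and one of them would have dimension at most $b$.

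Identify $S_q$ with $S_q\times\{q\}\subseteq\R^{d+1}$, and let $S$ be the union over all large $q$. List the rich sets of all these $q$ as $E_1,E_2,\dots$. Still no $s$ of them have $s$ points in common.

\emph{The class.} On $\cX=S\times\{0,1,2,\dots\}$, let $\cC$ consist of
\begin{enumerate}
\item[(a)] $(H\cap S)\times\{0,1,\dots\}$, where $H=\{x:\lambda_0+x^\top\lambda>0\}$ and $(\lambda_0,\lambda)\in\R^{d+2}$;
\item[(b)] $\{x\}\times\{j,j+1,\dots\}$, for $x\in S$ and $j\ge1$;
\item[(c)] $E_j\times\{j\}$, for $j\ge1$.
\end{enumerate}
Call $H\cap S$, $\{x\}$ and $E_j$ the respective bases. Each base is cut out of $S$ by a Boolean combination of at most $2(d+1)$ half-spaces.

I claim that $\kappa(\cC)<\infty$. Here ``bounded'' means bounded in terms of $d$. Let $(A,\mu)$ be given, with projection $(A_0,\mu_0)$ on $S$. Half-spaces are self-bracketing by Proposition \ref{p}(i) and (ii). By Lemma \ref{l:brackets}, a bounded number of them partition $A_0$ so that every base splits cells of $\mu_0$-mass at most $1/4$. Select the corresponding sets (a). Call a cell of $A_0$ large if it has at least $s$ points, and small otherwise.

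For each large cell, also select the fewer than $s$ sets (c) whose bases contain it. For each point $x$ of a small cell, select $2(d+1)$ sets (a) that isolate the fiber over $x$. Select as well at most six sets (b) that cut this fiber just before and just after its three quartiles. The fiber is now divided into intervals, each of which is a single point or has mass at most $\mu_0(x)/4$. The total number of selected sets is bounded.

Let $C\in\cC$. In each fiber over a small cell, $C$ splits at most one interval. These fibers contribute at most $1/4$ to $\mu(\partial C)$. The large cells split by the base of $C$ contribute at most $1/4$. Over any other large cell, $C$ contains everything, or contains nothing, or is one of the selected sets (c), so it splits nothing there. This proves the claim.

\emph{The perturbations.} Fix $q$, and let $\mathcal J$ be the set of indices of its rich sets. Let $A=S_q\times(\{0\}\cup\mathcal J)$ and let $\mu$ be uniform on $S_q\times\{0\}$. For $j\in\mathcal J$, let $\phi_j$ send $(x,0)$ to $(x,j)$ when $x\in E_j$ and fix all other points. Let $\Phi$ be uniform on these maps. The set $E_j\times\{j\}$ shows that $\phi_j$ satisfies \eqref{eq:large}. Sets of types (a), (b) and (c) separate $X$ and $\Phi(X)$ with probability at most $0$, $1/|S_q|$ and $1/|\mathcal J|$, respectively. So \eqref{eq:hidden} holds with
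\[
\eta=1/(h|S_q|)\le4dq^{3-b}.
\]
Take $n=h^{-3}$ and $\bar\tau(m)=m^{-a}$. Since $b-3>12a$, for large $q$ we have $2\eta\le h^{6a}=\bar\tau(n^2)\le h$. Apply Lemma \ref{l:glue} with $h_n=n^{-1/3}$ and $r_n=n^{-2/5}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p}]
(i) For a finite class select all members. For a pooled class select the sets needed for each constituent class. For preimages apply the definition to the images of $A$ and $\mu$. A cell split by a Boolean combination is split by one of its constituents, so the last assertion follows from Lemma \ref{l:brackets} with $r2^{-t}\le1/2$.

(ii) The positive part adapts the sampling construction of cuttings \citep{clarkson}, which \citet{bkms} use to build containers for half-spaces. Let $\Lambda$ be defined by $m_0$ inequalities and write $C_\lambda=\{(u,v):u<v^\top\lambda\}$. Given $(A,\mu)$, choose a finite $\Lambda_0\subseteq\Lambda$ realizing all traces on $A$. By (F1) and (F2) there are points $x_1,\dots,x_m$, with $m$ depending only on $l$, such that $\mu(C_\lambda\triangle C_{\lambda'})\le1/(2l)$ whenever $C_\lambda$ and $C_{\lambda'}$ agree on these points.

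The parameters in $\Lambda$ with a given pattern on $x_1,\dots,x_m$ are described by $m+m_0$ linear inequalities. Tighten the strict inequalities slightly to weak ones and intersect with a large cube, without losing any point of $\Lambda_0$. This gives at most $2^m$ polytopes in $\Lambda$ that cover $\Lambda_0$. Each has a constant pattern and at most $2^{m+m_0+2l}$ vertices. Select the sets $C_\lambda$ for all these vertices.

By Carath\'eodory's theorem, each $\lambda\in\Lambda_0$ is a convex combination of vertices $\lambda^0,\dots,\lambda^l$ of one polytope. Then $\bigcap_iC_{\lambda^i}\subseteq C_\lambda\subseteq\bigcup_iC_{\lambda^i}$, and the traces of the two outer sets are unions of cells. Hence $\partial C_\lambda\subseteq\bigcup_{i=1}^l(C_{\lambda^i}\triangle C_{\lambda^0})$, which has mass at most $1/2$.

Now let $\Lambda$ be compact, convex and not a polytope. It has infinitely many extreme points. Its exposed points are dense among these \citep[Theorem 18.6]{rock}, so there are infinitely many of them too. Take $N\geq3$ exposed points $\lambda_j$, each the unique maximizer on $\Lambda$ of some $v_j^\top\lambda$. By compactness, the caps $\{\lambda\in\Lambda:v_j^\top\lambda>u_j\}$ are nonempty and disjoint when each $u_j$ is just below $v_j^\top\lambda_j$. The nontrivial traces of $\cH_\Lambda$ on the points $(u_j,v_j)$ are then the singletons. Apply \eqref{eq:single} and let $N\to\infty$.

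(iii) Let the star number be at most $s$, with $s\ge1$. The bound passes to subclasses, so it suffices to treat $\cC$, whose VC dimension is at most $s$. Given $(A,\mu)$, use (F2) to cover $\cC$ by a bounded number of balls of radius $1/(2s)$. For a ball with center $D$, let $R$ be the union of the sets $(C\triangle D)\cap A$ over the ball. In a minimal subfamily with union $R$, each set has a point that lies in none of the others. The subfamily therefore has at most $s$ members, and $\mu(R)\le1/2$; compare the bound on disagreement regions in \citet{hy}. Select $D$ and the members $C$ of this subfamily, for every ball. Then $R$ and $D\cap A$ are unions of cells. Every $C$ in the ball agrees with $D$ on $A\setminus R$, so $\partial C\subseteq R$.

Suppose instead that the star number is infinite. Say that $N$ points and $N$ members of $\cC$ form a pure star if the traces are the $N$ singletons, or their $N$ complements. Deleting a point together with its set leaves a pure star. Keeping the larger of the two parts into which $C_0$ divides a star, we obtain a collection $\mathfrak S_1$ of pure stars of unbounded sizes.

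At step $j$, choose from $\mathfrak S_j$ a star with points $A_j$ and sets $\cS_j$, where $|A_j|\ge6j$. By the pigeonhole principle, every star in $\mathfrak S_j$ can be shrunk, by a factor depending only on $|A_j|$, so that no member of $\cS_j$ separates two of its points and all its sets have the same trace on $A_j$. For some value $B_j$ of this trace the shrunken stars have unbounded sizes. Let these form $\mathfrak S_{j+1}$.

Put $\cD=\bigcup_j\cS_j$. On $A_j$, the sets from earlier steps have trivial traces and those from later steps have trace $B_j$. On the larger of $B_j$ and $A_j\setminus B_j$, the nontrivial traces of $\cD$ are therefore exactly the singletons or exactly their complements. By \eqref{eq:single}, $\kappa(\cD)\ge3j/2$ for every $j$.
\end{proof}

\end{document}
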